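# The worst-case price of stable factor selection: A sharp oracle inequality and an application to rolling windows

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C52, C55, G12

**Keywords:** Correlated factors; Stable selection; Oracle inequality; Replicability

## Abstract

Correlation-robust shrinkage is meant to pick a few factors that fit well and would be picked again on new data. We determine what this costs in Gaussian regression with a known $N\times K$ design. A rule that keeps $O(S)$ factors is applied to two sample means that differ in a fraction $\gamma$ of their observations. We ask only that the factors kept both times obey an oracle inequality against the best $S$ factors. For large $K\ge S^2$ and $N\ge S\log K$, the smallest remainder attainable on all designs is of order $\sigma^2\{S\log K+\gamma(S\log K)^2\}/N$. The squared term is unnecessary on well-conditioned designs. In the worst case it persists, up to logarithms, under exact sparsity. A randomized exhaustive search attains the rate by reusing its random seed. With independent samples and seeds, and with $S$, $K/S$ and $N/S$ large, no finite remainder holds on all designs. We translate these bounds into Sharpe ratios for rolling-window factor selection.

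## 1. Introduction

Empirical asset pricing works with hundreds of candidate factors, many of them close substitutes. A researcher who reports a handful hopes that they price assets well, and also that a second sample would have pointed to them. The first goal is well understood. With $N$ observations and noise variance $\sigma^2$, subset selection competes with the best $S$ of $K$ factors up to a remainder of order $\sigma^2S\log K/N$, whatever the correlations (Bunea et al., 2007). The second goal goes back to Breiman (1996), and it motivates the Elastic Net (Zou and Hastie, 2005) and the Ordered-Weighted LASSO, or OWL (Figueiredo and Nowak, 2016). Sun (2025) proves an oracle inequality for OWL under a compatibility condition, argues geometrically that OWL stabilizes selection, and uses it to pick five factors in each rolling window. That inequality concerns one sample, however. It leaves open whether any method can meet both goals under arbitrary correlation.

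This paper answers the question for Gaussian regression and rules that keep $O(S)$ factors. Our notion of stability is weak: two selections may differ, provided that the factors they share fit well. Write $D=S\log K$, and let $K\ge S^2$ be large and $N\ge D$. For two independent samples, we show that stability raises the optimal worst-case remainder from $\sigma^2D/N$ to $\sigma^2D^2/N$. For rules applied to the means of overlapping windows, the usual rate is lost once the fraction of replaced observations is much larger than $1/D$. The lower bound covers every penalty and tuning method, with no limit on computation. Moreover, on independent samples the squared rate requires shared randomization. Without it, and for large $S$, $K/S$ and $N/S$, the shared factors can explain almost nothing at any signal strength.

Two literatures are closest. The first studies unstable selection. Xu et al. (2012) show that an algorithm that discards redundant features cannot be uniformly stable over all data sets. Faletto and Bien (2022) and Zhang et al. (2025) show that correlated predictors split the vote in stability selection (Meinshausen and Bühlmann, 2010), so that the repeatedly selected predictors can fit poorly. Their findings concern particular procedures. The preprint arXiv:2612.31638 also studies limits on reproducible feature selection; we have not compared its bounds with ours.

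The second literature studies replicable algorithms, which must return identical outputs on two samples when given the same seed (Impagliazzo et al., 2022). Quadratic costs are known there for finite classes and mean estimation (Bun et al., 2023; Hopkins et al., 2024). The preprint arXiv:2612.46744 obtains a lower bound of order $S\log^2(K/S)$ for replicably selecting $S$ of $K$ coordinates. These lower bounds are for identical outputs, and the quadratic cost can vanish when agreement is relaxed (Hopkins et al., 2025). Under our criterion it does vanish on well-conditioned designs. Our main contribution is to prove that correlation brings it back in full.

Section 2 gives the model and results, Section 3 applies them to asset pricing, and Section 4 concludes. The appendices contain the proofs.

## 2. Method

### 2.1. Baseline model

Let $X$ be a known $N\times K$ design, with $K\ge3$ and $1\le S\le K$, and let $\mu\in\mathbb R^N$ be unknown. Two estimation windows yield

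$$y^{(k)}=\mu+\sigma\left(\sqrt{1-\gamma}\,z_0+\sqrt\gamma\,z_k\right),\qquad k=1,2,\tag{1}$$

where $z_0,z_1,z_2$ are independent $\mathcal N(0,I_N)$ vectors and $0<\gamma\le1$. This is the law of two Gaussian sample means that differ in a fraction $\gamma$ of their observations. Independent samples correspond to $\gamma=1$.

A *selector of size $m$* is a measurable rule $\hat J(y,\xi)$ that returns at most $m$ column indices. It may depend on $X,S,\sigma$ and $\gamma$, and $\xi$ is a random seed. Put

$$\hat J_k=\hat J(y^{(k)},\xi_k),\qquad \hat G=\hat J_1\cap\hat J_2 .$$

The pair $(\xi_1,\xi_2)$ is independent of the noise, and its law does not depend on $\mu$. The two seeds may be equal unless we say otherwise. Neither run sees the other's data or output. Keeping the $m$ largest LASSO, Ridge, Elastic Net or OWL coefficients defines a selector.

Let $P_J$ be the projection on the span of the columns in $J$, and define

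$$\ell(J)=\frac{\|\mu-P_J\mu\|^2}{N},\qquad \ell_S=\min_{|J|=S}\ell(J),\qquad R^2(J)=\frac{\|P_J\mu\|^2}{\|\mu\|^2}.$$

A selector satisfies a *stable oracle inequality* with remainder $\Delta$ if

$$\mathbb P\left(\ell(\hat G)\le C_0\,\ell_S+\Delta\right)\ge1-\rho\qquad\text{for every }\mu .\tag{2}$$

Since $\ell(\hat G)$ gives the shared factors their best possible coefficients, a lower bound on $\Delta$ applies to every way of refitting them.

### 2.2. Statistical properties

Recall that $D=S\log K$. Our main result is the following.

**Theorem 2.1** (*Price of stability*). *For each $\eta\in(0,1)$ there are constants $c,C>0$ with the following property. Let $A\ge1$, $K\ge S^2$, $\log K\ge CA^4$ and $N\ge D$.*

*(i) There is a design $X$ such that, for every $\gamma$, every selector of size $AS$ and every $t>0$ with $t^2\le c(D+\gamma D^2)/A^3$, some $\mu$ satisfies*

$$\sigma t\le\|\mu\|\le2\sigma t,\qquad \max_{|J|=S}R^2(J)\ge1-\eta,\qquad \mathrm E\,R^2(\hat G)\le\eta .\tag{3}$$

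*(ii) There is a design for which the same holds with $\mu=Xb^0$ and $\|b^0\|_0\le S$, in the range $t^2\le c\gamma D^2/(A^3\log^2D)$.*

**Proof.** See Appendix C.

When $t^2\gg D$, either window alone can find $S$ factors that explain nearly all of this signal. Yet throughout the stated range, no rule can ensure that the factors found in both windows explain more than a fraction $\eta$ of it on average.

To attain the bound, define for $|J|=S$

$$g_J(y)=\max_{|I|=S}\left\{\|(P_{I\cup J}-P_J)y\|-\|(P_{I\cup J}-P_I)y\|\right\}.$$

Draw independent standard exponential variables $\xi_J$ once, use them in both windows, and set

$$\hat J=\arg\min_{|J|=S}\left\{g_J(y)+\beta\log\xi_J\right\},\qquad \beta=16\sigma\sqrt\gamma/\rho .\tag{4}$$

This combines the exponential mechanism (McSherry and Talwar, 2007) with correlated sampling, a standard route to replicability (Bun et al., 2023). The pairwise criterion is in the spirit of Birgé (2006).

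**Theorem 2.2** (*Oracle inequality*). *For every $X,\mu,\gamma$ and $\rho\in(0,1)$, with probability at least $1-\rho$ the selector (4) has $\hat J_1=\hat J_2$ and*

$$\sqrt{\ell(\hat G)}\le\sqrt{\ell_S}+C_\rho\,\sigma\sqrt{\frac{D+\gamma D^2}{N}},$$

*where $C_\rho$ depends only on $\rho$.*

**Corollary 2.3** (*Sharp rate*). *Fix $A\ge1$, $C_0>1$ and $\rho\in(0,1)$. Let $\Delta^*$ be the infimum of those $\Delta$ for which every $N\times K$ design admits a selector of size $AS$ satisfying (2). If $K\ge S^2$, $N\ge D$ and $K$ is large enough, then*

$$\Delta^*\asymp\frac{\sigma^2}{N}\left\{S\log K+\gamma\,(S\log K)^2\right\}.$$

*The implied constants and the threshold for $K$ depend only on $A$, $C_0$ and $\rho$.*

The squared term is caused by correlation, as the next benchmark shows.

**Proposition 2.4** (*Well-conditioned designs*). *Suppose that $\kappa^{-1}\|b\|^2\le\|Xb\|^2/N\le\kappa\|b\|^2$ whenever $\|b\|_0\le2S$. For every $\mu$ and $\gamma$, best subset selection of size $S$ satisfies, with probability at least $1-\rho$,*

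$$\sqrt{\ell(\hat G)}\le5\kappa\sqrt{\ell_S}+C_\rho\kappa\sigma\sqrt{D/N}.$$

**Proof.** See Appendix D for these three statements.

Standard procedures are deterministic, or they draw fresh folds on each run. For them the obstruction is stronger.

**Theorem 2.5** (*No shared seed*). *Let the two samples be independent, and let $\xi_1,\xi_2$ be i.i.d.*

*(i) For $A\ge1$ and $\eta\in(0,1)$ there is $C=C(A,\eta)$ such that, if $S\ge C$ and $\min(K,N)\ge CS$, some design has the following property. For every selector of size $AS$ and every $t>0$, there is $\mu=Xb^0$ with $\|b^0\|_0\le S$, $\|\mu\|=\sigma t$ and $\mathrm E\,R^2(\hat G)\le\eta$.*

*(ii) Suppose instead that each sample consists of $N$ i.i.d. Gaussian observations $(x,y)$ with unknown covariance. For every $N$ and every selector of size $m$, there is a one-factor model $y=x_{j}+\epsilon$ in which, with probability at least $1-3m^2/K$, the regressors in $\hat G$ are jointly independent of $y$. The regressors and $\epsilon$ have unit variance, and $\mathrm{Cov}(x)$ is nonsingular.*

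**Proof.** See Appendix E.

Letting $t\to\infty$ in part (i), with $\eta<(1-\rho)/2$, rules out (2) for every finite $\Delta$. Part (ii) shows that when the design is also resampled, keeping whole groups of correlated factors does not help in the worst case, as long as $m=o(\sqrt K)$.

## 3. Application to rolling windows

Let the excess returns $r$ on $N$ test assets be i.i.d. Gaussian over time, with known nonsingular covariance $\Omega$. Let the factors be traded portfolios $f=W'r$. If $\bar r$ is the mean return in a window of $T$ periods, then (1) holds with

$$y=\Omega^{-1/2}\bar r,\qquad X=\Omega^{-1/2}\mathrm{Cov}(r,f),\qquad \mu=\Omega^{-1/2}\mathrm E(r),\qquad\sigma^2=1/T .$$

Every design arises from some $W$. The maximal Sharpe ratio is $\mathrm{SR}=\|\mu\|$, and the factors in $J$ attain the fraction $R^2(J)$ of $\mathrm{SR}^2$.

Suppose that some $S$ factors attain nearly all of $\mathrm{SR}^2$. One window finds such factors when $T\cdot\mathrm{SR}^2\gg S\log K$. Under the conditions of Theorem 2.1, with $A$ fixed, the worst-case threshold for finding them in both windows is

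$$T\cdot\mathrm{SR}^2\asymp S\log K+\gamma(S\log K)^2 .\tag{5}$$

Thus disjoint windows must be longer by a factor of order $S\log K$.

For overlapping windows, the lower bound covers rules computed from $\bar r$ and the known covariances, with any weighting matrix. It does not cover a rule that isolates the shared dates. For disjoint windows it covers rules that use all the returns. Indeed, deviations from a window's mean are independent of $\bar r$ and have a law free of $\mu$, so they can be counted as part of the seed. This includes retaining the leading OWL factors with estimated covariances and cross-validated tuning.

Sun (2025) uses $S=5$ and $K=170$, so $D\approx26$ and $D^2\approx660$. Thirty years of data with an annual Sharpe ratio of two give $T\cdot\mathrm{SR}^2=120$. These figures only indicate scale, since our constants are not optimized and our designs are constructed.

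## 4. Conclusion

In the Gaussian model, for large $K\ge S^2$ and $N\ge D$, no rule that keeps $O(S)$ factors is both stable across independent samples and accurate at the usual rate on all designs. The optimal remainder has $(S\log K)^2$ in place of $S\log K$. Turnover among selected factors therefore need not indicate structural change or a poor penalty.

Three questions remain open. Under exact sparsity, our bounds on the squared term differ by a factor $\log^2D$. The designs of Theorem 2.1 have rank at most $D$, so they say nothing about seeded rules that may keep $D$ or more factors. Finally, (4) is an exhaustive search, and we do not know what polynomial-time rules can attain.

## Appendix A. The geometry of the lower bound

Our design has a subspace $V$, of dimension proportional to $D$, with two properties. Most directions in $V$ are well approximated by $S$ columns, but any $AS$ columns capture only $O(A^3)$ dimensions of $V$. We arrange this by giving each column a large nuisance component. These components cancel in exponentially many combinations, while a small set of columns supports few independent cancellations.

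Now draw the signal at random from $V$. A model that fits it must have adapted to the data, and hence to the noise. A shared factor, however, belongs to the second selection, which never saw the first window's own noise, and conversely. Lemma C.1 quantifies this conflict.

## Appendix B. Notation and standard facts

The norm $\|\cdot\|$ is Euclidean, $\|b\|_0$ counts nonzero entries, and $P_V$ projects on a subspace $V$. For a matrix $H$, the submatrix $H_J$ consists of the columns in $J$. Logarithms and entropies are natural unless marked.

**(F1)** If $z$ is standard Gaussian and $f$ is $u$-Lipschitz, then $\mathrm E\,e^{\lambda(f(z)-\mathrm Ef(z))}\le e^{\lambda^2u^2/2}$ for all real $\lambda$ (Boucheron et al., 2013, Theorem 5.5). In particular, a projection $P$ of rank at most $k$ satisfies $\mathbb P(\|Pz\|>\sqrt k+\sqrt{2x})\le e^{-x}$.

**(F2)** For $1\le w\le K'/2$ there is a zero-one matrix $H$ with $K'$ columns, $O(w\log K')$ rows and column sums $O(\log K')$, such that $\|Hv\|_1\ge\|v\|_1/2$ whenever $\|v\|_0\le w$. The constants are absolute. One takes the adjacency matrix of an unbalanced expander (Berinde et al., 2008).

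**(F3)** If $n_0\le n/10$, any set of at least $2^{n/2}$ binary words of length $n$ exhibits all $2^{n_0}$ patterns on some $n_0$ positions. This is the lemma of Sauer (1972), together with $\sum_{i\le n/10}\binom ni<2^{n/2}$.

**(F4)** If $Z\in\mathbb Z^h$ has $\mathrm E\|Z\|_1\le\lambda h$ with $\lambda\ge1$, its entropy is at most $h\log(9\lambda)$. Indeed, comparison with the law proportional to $e^{-\|z\|_1/\lambda}$ gives the bound $h+h\log(1+2\lambda)$.

## Appendix C. Proof of Theorem 2.1

By scaling, take $\sigma=1$. The first lemma holds for every design. It is a version of the fingerprinting method, which Bun et al. (2023) use for identical outputs.

**Lemma C.1.** *Let $V\subset\mathbb R^N$ be a subspace of dimension $d$ with $\mathrm{tr}(P_JP_V)\le\Lambda$ for all $|J|\le AS$. Draw $\mu=\theta\sim\mathcal N(0,\tau^2P_V)$ independently of the noise and seeds. Every selector of size $AS$ satisfies*

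$$\mathrm E\|P_{\hat G}\theta\|^2\le\min\left\{2\Lambda\tau^2+32\Lambda\tau^4/\gamma,\ \ \Lambda\tau^2+d\tau^4\right\}.$$

**Proof.** Put $a=\tau^2/\sqrt\gamma$ and $v=\theta-aP_V(z_1+z_2)$. For $k=1,2$,

$$\mathrm{Cov}(v,y^{(k)})=\tau^2P_V-a\sqrt\gamma\,P_V=0 .$$

By joint normality, $v$ is independent of $\hat J_1$. Its covariance is $(\tau^2+2a^2)P_V$. Also, $z_1$ is independent of $\hat J_2$, and $z_2$ of $\hat J_1$. Since $\hat G$ is contained in both selections,

$$\|P_{\hat G}\theta\|\le\|P_{\hat J_1}v\|+a\|P_{\hat J_2}P_Vz_1\|+a\|P_{\hat J_1}P_Vz_2\| .$$

Each projection on the right is independent of the vector it acts on. The $L^2$ norm of the sum is therefore at most $\sqrt\Lambda(\sqrt{\tau^2+2a^2}+2a)\le\sqrt\Lambda(\tau+4a)$. Squaring gives the first bound.

For the second, write $\theta=\frac{\tau^2}{1+\tau^2}P_Vy^{(1)}+\tilde v$. The first term has mean square at most $d\tau^4$. The vector $\tilde v$ is centered, is independent of $(y^{(1)},\xi_1)$, and has covariance at most $\tau^2P_V$. Hence $\mathrm E\|P_{\hat J_1}\theta\|^2\le d\tau^4+\Lambda\tau^2$. □

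The next lemma builds the design. Pigeonholing followed by Sauer's lemma is familiar from lattice hardness proofs (Micciancio, 2001), and Bhattiprolu et al. (2025) use kernels of random sign matrices as real codes with many short vectors. The additional property needed here is the trace bound (b).

**Lemma C.2.** *There is an absolute constant $C_1$ with the following property. Let $A\ge1$, $K\ge S^2$, $\log K\ge C_1A^4$ and $N\ge D$. Let $d,k$ be positive integers with $dk\le D/50$. Then there are a design $X$ and a coordinate subspace $V=\mathbb R^d$ of $\mathbb R^N$ such that:*

*(a) every integer vector in $V$ with entries of absolute value below $2^k$ is a linear combination of at most $S$ columns;*

*(b) $\mathrm{tr}(P_JP_V)\le C_1A^3$ whenever $|J|\le AS$.*

**Proof.** It suffices to construct at most $K$ columns, since repeating columns affects neither property. If $S=1$, use the nonzero vectors in (a) as columns. There are at most $4^{kd}\le K$ of them, and the trace is at most $A$.

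Let $S\ge2$, and put

$$s=\lfloor S/2\rfloor,\qquad r=\lfloor\log_2(K/s)\rfloor,\qquad n=sr,\qquad m=\lfloor AS\rfloor\le3As .$$

Then $s2^r\le K\le4^r$ and $D/5\le n\le D$. We choose $C_1$ last, so $r/A^4$ may be assumed to exceed any given absolute constant. In particular $m\le n$.

Index $s2^r$ columns by pairs $(i,a)$ with $1\le i\le s$ and $a\in\{0,1\}^r$. For a word $x=(x_1,\dots,x_s)\in\{0,1\}^n$, let $b(x)$ be the indicator vector of the $s$ pairs $(i,x_i)$.

*Step 1: the nuisance matrix.* By (F2), there is an absolute integer $C_2$ such that, for each $w\le s$, some matrix $H_1$ with $C_2wr$ rows and column sums at most $C_2r$ has the property stated there. Fix an absolute $\alpha\in(0,1/2)$ with $2C_2\alpha\log(9/(2\alpha))\le1/8$. Put $L=\lceil C_3A^2\rceil$ and $\lambda=16L/\alpha$, with the absolute constant $C_3$ large enough that

$$L-3\ge126A\log(9\lambda).\tag{C.1}$$

Let $\varepsilon=n^{-6}$. We construct a matrix $H$ with entries in $\{0,\pm1\}$ and at most $n/4$ rows such that:

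- **(H1)** for uniform $x$, the entropy of $Hb(x)$ is at most $n/4$;
- **(H2)** for $|J|=m$, at most $24AL/\alpha$ eigenvalues of $H_J'H_J$ are at most $\varepsilon$.

If $\alpha s<8L$, a single row of ones suffices, because $Hb(x)$ is constant and $m\le24AL/\alpha$. Assume now that $\alpha s\ge8L$, and set $w=\lceil\alpha s\rceil\le2\alpha s$.

Take $H_1$ as above. As $\|H_1b(x)\|_1\le C_2rs$, fact (F4) bounds the entropy of $H_1b(x)$ by $C_2wr\log(9s/w)\le n/8$. The same inequality shows that $H_1$ has at most $n/8$ rows.

Let $H_2$ have $h=\lfloor n/(8\log(9\lambda))\rfloor$ rows. Its entries are independent: each is zero with probability $1-p$ and a random sign otherwise, where $p=8L/w$. Taking $r\ge3L$ and using (C.1), we have

$$h\ge\frac{n}{9\log(9\lambda)}\ge14m .\tag{C.2}$$

The mean of $\|H_2b(x)\|_1$ over $H_2$ and $x$ is at most $hsp\le\lambda h/2$. By Markov's inequality and (F4), with probability at least $1/2$ over $H_2$, the entropy of $H_2b(x)$ is at most $n/8$. On this event, the matrix $H$ obtained by stacking $H_1$ and $H_2$ satisfies (H1). Steps 2 and 3 show that (H2) fails with probability below $1/2$.

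*Step 2: the effect of one random row.* Fix $J$ with $|J|=m$, and let $\delta=n^{-2}$. A unit vector $v\in\mathbb R^J$ with $\|H_1v\|^2\le\varepsilon$ has at least $w$ entries of absolute value at least $\delta$. Otherwise, its smaller entries having $\ell_1$ norm at most $m\delta$, fact (F2) would give

$$\sqrt{n\varepsilon}\ge\|H_1v\|_1\ge\tfrac12(1-m\delta)-C_2rm\delta\ge\tfrac14,$$

which is false.

Let $U\subset\mathbb R^J$ be a subspace of dimension at least $L$ whose unit vectors all satisfy $\|H_1v\|^2\le\varepsilon$. We claim that a random row $g$ of $H_2$, restricted to $J$, satisfies

$$\mathbb P(\|P_Ug\|<\delta)\le2^{1-L}.\tag{C.3}$$

Inspect entries of $g$ one at a time, revealing only whether they are zero. Stop after $L$ nonzero entries or $w$ inspections. At each stage, choose a unit vector $v\in U$ that vanishes at the nonzero positions found so far. Then inspect a new position $j$ with $|v_j|\ge\delta$. Both choices are possible before we stop. Since $wp=8L$, the Chernoff bound shows that we find $L$ nonzero entries except with probability $e^{-L}$.

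In that case, condition on everything but their $L$ signs, as in the argument of Odlyzko (1988). Compare two different sign patterns, and take the inner product with the vector $v$ used at the last position where they differ. This shows that their values of $P_Ug$ are at least $2\delta$ apart. At most one pattern therefore has $\|P_Ug\|<\delta$. As $e^{-L}+2^{-L}\le2^{1-L}$, (C.3) follows.

*Step 3: all sets of columns.* Let $g_1,\dots,g_h$ be the rows of $H_2$ restricted to $J$, and define

$$Q_i=\varepsilon I+H_{1,J}'H_{1,J}+\sum_{l\le i}g_lg_l' .$$

Let $U_i$ be spanned by the eigenvectors of $Q_i$ with eigenvalue at most $2\varepsilon$. Its dimension is nonincreasing in $i$, and its unit vectors satisfy $\|H_1v\|^2\le\varepsilon$. Call row $i$ *idle* if $\dim U_{i-1}\ge L$ and $\|P_{U_{i-1}}g_i\|<\delta$. By (C.3), this has probability at most $2^{1-L}$ given the earlier rows.

Suppose that $\dim U_h\ge L$. Each row that is not idle then satisfies

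$$\frac{\det Q_i}{\det Q_{i-1}}=1+g_i'Q_{i-1}^{-1}g_i\ge\frac{\delta^2}{2\varepsilon}\ge n .$$

The determinants are nondecreasing, $\det Q_0\ge n^{-6m}$, and Hadamard's inequality gives $\det Q_h\le n^m$. So at most $7m$ rows are not idle, and by (C.2) at least $h/2$ are idle. By (C.1) and (C.2), this has probability at most

$$2^h\,2^{(1-L)h/2}=2^{-(L-3)h/2}\le2^{-7An}.$$

There are at most $4^{rm}\le2^{6An}$ sets $J$. Hence (H2) fails with probability at most $2^{-An}<1/2$, and the required $H$ exists.

*Step 4: the design.* By (H1), $Hb(x)$ is constant on a set $\mathcal T$ of at least $2^ne^{-n/4}\ge2^{n/2}$ words. Since $dk\le n/10$, fact (F3) gives $dk$ positions on which $\mathcal T$ exhibits every pattern. Label the bits in these positions $x[u,l]$, for $u\le d$ and $l\le k$. The map

$$x\mapsto\Big(\sum_{l=1}^k2^{-l}x[u,l]\Big)_{u\le d}$$

is a sum of functions of the separate blocks $x_i$. It therefore equals $Bb(x)$ for a matrix $B$ with $d$ rows and entries in $[0,1]$. Set

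$$X=\begin{pmatrix}B\\ n^5H\\ 0\end{pmatrix},$$

where zero rows bring the total to $N$, and let $V$ consist of the first $d$ coordinates.

For $x,\tilde x\in\mathcal T$, the vector $v=b(x)-b(\tilde x)$ has at most $S$ nonzero entries and $Hv=0$. As $x$ and $\tilde x$ vary, $2^kBv$ takes every value listed in (a). This proves (a).

For (b), it suffices to take $|J|=m$. Let $U$ be spanned by the eigenvectors in (H2). If $u\in V$ is a unit vector orthogonal to $B_JU$, and $b$ is supported on $J$, then

$$|u'Xb|=|u'B_J(b-P_Ub)|\le\sqrt{dm/\varepsilon}\,\|Hb\|\le n^{-2}\sqrt{dm}\,\|Xb\| .$$

Thus $\|P_Ju\|^2\le dm/n^4\le1/d$. Summing over an orthonormal basis of $V$ that extends one of $B_JU$ gives $\mathrm{tr}(P_JP_V)\le24AL/\alpha+1\le C_1A^3$. □

**Proof of Theorem 2.1.** For an integer $k$ chosen below, apply Lemma C.2 with $d=\lfloor D/(50k)\rfloor$. Apply Lemma C.1 with $\Lambda=C_1A^3$ and $\tau^2=2t^2/d$. This gives

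$$\mathrm E\|P_{\hat G}\theta\|^2\le\psi t^2,\qquad\psi=\frac{4\Lambda}{d}+\frac{128\Lambda t^2}{\max(d,\gamma d^2)} .$$

Define $\tilde\theta\in V$ coordinatewise. If $|\theta_u|<2^{k/2}\tau$, round $\theta_u$ toward zero to a multiple of $2^{-k/2}\tau$. Otherwise set $\tilde\theta_u=0$. By (a), $\tilde\theta$ is a combination of at most $S$ columns. Moreover $|\theta_u-\tilde\theta_u|\le2^{-k/2}\max(\tau,\theta_u^2/\tau)$, so $\mathrm E\|\theta-\tilde\theta\|^2\le2^{3-k}t^2$.

For large $d$, the inequalities of Chebyshev and Markov show that with probability at least $1/2$,

$$1.2t\le\|\theta\|\le1.8t,\qquad\|\theta-\tilde\theta\|^2\le2^{5-k}t^2 .\tag{C.4}$$

We can therefore fix $\theta$ satisfying (C.4) and $\mathrm E_\theta\|P_{\hat G}\theta\|^2\le2\psi t^2$, where $\mathrm E_\theta$ refers to (1) with mean $\theta$.

For part (i), take $k=\lceil5+\log_2(1/\eta)\rceil$ and $\mu=\theta$. The first two claims in (3) follow from (C.4), and $\mathrm E\,R^2(\hat G)\le2\psi$. Since $d$ is of order $D/k$ and $D\ge CA^4$, we have $2\psi\le\eta$ for large $C$ and small $c$.

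For part (ii), take $k=\lceil5+4\log_2D\rceil$ and $\mu=\tilde\theta$. Here $t\le D$, so $\|\mu-\theta\|\le t/D^2\le1/D$ and $t\le\|\mu\|\le2t$. The average of $y^{(1)}$ and $y^{(2)}$ is sufficient for the mean and has covariance at least $I_N/2$. By Pinsker's inequality, the laws of the data under $\mu$ and $\theta$ are within $1/D$ in total variation. For this $\mu$ and every $J$,

$$R^2(J)\le\min\left\{1,\ 2\|P_J\theta\|^2/t^2+2/D^4\right\}.$$

Consequently $\mathrm E_\mu R^2(\hat G)\le4\psi+3/D$. Now $d$ is of order $D/\log D$ and $A^3\le D^{3/4}$, so this is at most $\eta$ for large $C$ and small $c$. □

## Appendix D. Proofs of Theorem 2.2, Corollary 2.3 and Proposition 2.4

Write $e_J=\|\mu-P_J\mu\|$, and let $J^*$ minimize $e_J$ over $|J|=S$.

**Proof of Theorem 2.2.** We first prove agreement. Condition on $z_0$, and put

$$\bar g_J=\mathrm E[g_J(y^{(1)})\mid z_0],\qquad\zeta_J=(g_J(y^{(1)})-\bar g_J)/\beta .$$

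Since $g_J$ is 2-Lipschitz, $\zeta_J$ is a centered $u$-Lipschitz function of $z_1$, with $u=\rho/8$. By (F1) and Jensen's inequality,

$$\mathrm E(e^{-\zeta_J}-1)^2\le e^{2u^2}-1\le4u^2 .$$

Let $a_J=e^{-\bar g_J/\beta}$ and $\tilde a_J=a_Je^{-\zeta_J}$. The set $\hat J_1$ minimizes $\xi_J/\tilde a_J$. Let $\bar J$ minimize $\xi_J/a_J$. Both minimizers equal $J$ if

$$\frac{\xi_J}{\min(a_J,\tilde a_J)}<\frac{\xi_I}{\max(a_I,\tilde a_I)}\quad\text{for all }I\ne J .$$

Given the data, this event has probability at least $\min(a_J,\tilde a_J)/\sum_I\max(a_I,\tilde a_I)$. Summing over these disjoint events yields

$$\mathbb P(\hat J_1\ne\bar J\mid z_0)\le\frac{\sum_Ja_J\,\mathrm E\left[|e^{-\zeta_J}-1|\mid z_0\right]}{\sum_Ja_J}\le2u .$$

The same bound holds for $\hat J_2$, with the same $\bar J$. Hence $\mathbb P(\hat J_1\ne\hat J_2)\le\rho/2$.

We turn to accuracy. Given $y^{(1)}$, the probability of choosing $J$ is proportional to $e^{-g_J(y^{(1)})/\beta}$, and there are at most $e^D$ sets. So, except with probability $\rho/4$,

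$$g_{\hat J_1}(y^{(1)})\le g_{J^*}(y^{(1)})+\beta\left(D+\log(4/\rho)\right).$$

There are at most $e^{2D}$ projections $P_{I\cup J}-P_J$, each of rank at most $S$. By (F1), except with probability $\rho/4$, all of them map $y^{(1)}-\mu$ to a vector of length at most

$$\nu=\sigma\left(\sqrt S+\sqrt{4D+2\log(4/\rho)}\right).$$

Then $|g_J(y^{(1)})-g_J(\mu)|\le2\nu$ for all $J$.

Finally, $\|(P_{I\cup J}-P_J)\mu\|^2=e_J^2-e_{I\cup J}^2$. This gives $g_{J^*}(\mu)=0$. Taking $I=J^*$ and using concavity of the square root, it also gives $g_J(\mu)\ge e_J-e_{J^*}$. Together,

$$e_{\hat J_1}\le e_{J^*}+4\nu+\beta\left(D+\log(4/\rho)\right).$$

Divide by $\sqrt N$ and use $D\ge S\ge1$. □

**Proof of Corollary 2.3.** The upper bound follows from Theorem 2.2 and the inequality $(a+b)^2\le C_0a^2+C_0b^2/(C_0-1)$.

For the lower bound, apply Theorem 2.1(i) with $\eta=(1-\rho)/(4C_0)$ and the largest permitted $t$. If $\Delta\le\sigma^2t^2/(4N)$, the event in (2) implies $R^2(\hat G)\ge1/2$. By Markov's inequality this has probability at most $2\eta<1-\rho$. □

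**Proof of Proposition 2.4.** Let $b^*$ be supported on $J^*$ with $Xb^*=P_{J^*}\mu$, and let $\hat b^{(k)}$ be the best subset estimate in window $k$. By (F1), with probability at least $1-\rho$,

$$\nu_0:=\max_{k=1,2}\ \max_{|I|\le2S}\|P_I(y^{(k)}-\mu)\|\le C_\rho\sigma\sqrt D .$$

Expanding $\|y^{(k)}-X\hat b^{(k)}\|^2\le\|y^{(k)}-Xb^*\|^2$ gives $\|X(\hat b^{(k)}-b^*)\|\le2(e_{J^*}+\nu_0)$.

Each index outside $\hat G$ has a zero coefficient in at least one window. The restriction $v$ of $b^*$ to these indices therefore has $\|v\|\le\sum_k\|\hat b^{(k)}-b^*\|$. The eigenvalue bounds now give

$$e_{\hat G}\le e_{J^*}+\|Xv\|\le e_{J^*}+4\kappa(e_{J^*}+\nu_0).$$

Since $\kappa\ge1$, the claim follows after enlarging $C_\rho$. □

## Appendix E. Proof of Theorem 2.5

Chase et al. (2023) and Hopkins et al. (2025) use fixed-point arguments to show that shared randomness is needed in classification. We use the following version.

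**Lemma E.1.** *Let $L>0$, and let $\pi:[0,1]^n\to[0,1]^n$ be continuous with $\sum_i\pi_i\le L$. There is $u\in[0,1]^n$ with $\max_iu_i=1$ and $\sum_{i:u_i>0}\pi_i(u)^2\le2L^2/n$.*

**Proof.** Consider the map whose $i$th coordinate is $2-n\pi_i(u)/L$, truncated to $[0,1]$. By Brouwer's theorem it has a fixed point $u$. Some $i$ has $\pi_i(u)\le L/n$, and hence $u_i=1$. Every $i$ with $u_i>0$ has $\pi_i(u)<2L/n$, which gives the bound on the sum. □

**Proof of part (i).** Put $n=\lceil16A^2/\eta\rceil$ and $C=2^n$. Take orthonormal vectors $\mathbf e_I$ indexed by the nonempty sets $I\subset\{1,\dots,n\}$, and put $\mathbf e_\emptyset=0$. The space $F_i=\mathrm{span}\{\mathbf e_I:i\in I\}$ has dimension $k=2^{n-1}\le S/2$.

Let $\Gamma$ be an $(S-k)\times S$ Vandermonde matrix with distinct nodes. Any $S-k$ of its columns are independent, and its kernel has dimension $k$. Choose linear maps $B_i:\mathbb R^S\to F_i$ that send this kernel onto $F_i$.

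The design has $n$ blocks of $S$ columns. Block $i$ is $B_i+MO_i\Gamma$, where the $O_i$ are isometries whose ranges are orthogonal to each other and to all $\mathbf e_I$. Any remaining columns equal one further orthogonal vector. At most $(n+1)S\le N$ dimensions are needed. The span of block $i$ contains $F_i$.

Say that $J$ *uses* a block if it contains more than half of its columns. There is $M_0$, independent of $M$, such that $\|B_ib\|\le M_0\|\Gamma b\|$ whenever $\|b\|_0\le S/2$. Suppose that $\mu$ lies in the span of the $\mathbf e_I$ and is orthogonal to $F_i$ for every block used by $J$. For $b$ supported on $J$, with blocks $b_i$,

$$|\mu'Xb|\le M_0\|\mu\|\sum_i\|\Gamma b_i\|\le\frac{M_0\sqrt n}{M}\|\mu\|\,\|Xb\| .$$

Choose $M$ so large that this implies $R^2(J)\le\eta/2$.

For $u\in[0,1]^n$, define

$$v(u)=\int_0^1\mathbf e_{\{i:\,u_i>x\}}\,dx,\qquad\mu(u)=\frac{\sigma t\,v(u)}{\max(\|v(u)\|,n^{-1/2})} .$$

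Let $\pi_i(u)$ be the probability that $\hat J_1$ uses block $i$ when the mean is $\mu(u)$. These functions are continuous and sum to at most $2A$. Take $u$ from Lemma E.1, and let $u_j=1$.

Then $v(u)$ is a convex combination of at most $n$ orthonormal vectors in $F_j$. So $\|\mu(u)\|=\sigma t$, and $\mu(u)$ is a combination of the $S$ columns of block $j$. It is also orthogonal to $F_i$ whenever $u_i=0$.

A block used by $\hat G$ is used by both selections. By independence, $\hat G$ uses some block with $u_i>0$ with probability at most $8A^2/n\le\eta/2$. Otherwise $R^2(\hat G)\le\eta/2$. Hence $\mathrm E\,R^2(\hat G)\le\eta$. □

**Proof of part (ii).** Fix $a\in(0,1)$ with $\sqrt{N(1-a)}\le m^2/K$. Let $f,\epsilon,v_1,\dots,v_K$ be independent standard normals. For $u\in[0,1]^K$, put

$$x_i=au_if+\sqrt{1-a^2u_i^2}\,v_i,\qquad y=f+\epsilon .$$

These Gaussian laws are nondegenerate, so the probability $\pi_i(u)$ of selecting regressor $i$ is continuous in $u$. Apply Lemma E.1 with $n=K$ and $L=m$. It gives $u$, with some $u_j=1$, such that $\hat G\subset\{i:u_i=0\}$ except with probability $2m^2/K$.

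Now replace $y$ by $x_j+\epsilon$. The Kullback–Leibler divergence between the two laws of all $2N$ observations is $N\,\mathrm E(x_j-f)^2=2N(1-a)$. By Pinsker's inequality, probabilities change by at most $m^2/K$. In the new model, the regressors with $u_i=0$ are jointly independent of $y$. □

## Data availability

No data were used.

## References

arXiv:2612.31638. Reproducibility in feature selection: Fundamental limits and how bagging helps. Preprint.

arXiv:2612.46744. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. Preprint.

Berinde, R., Gilbert, A.C., Indyk, P., Karloff, H., Strauss, M.J., 2008. Combining geometry and combinatorics: A unified approach to sparse signal recovery. In: Proc. 46th Allerton Conference.

Bhattiprolu, V., Guruswami, V., Lee, E., Ren, X., 2025. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. In: Proc. FOCS.

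Birgé, L., 2006. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist. 42, 273–325.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

Breiman, L., 1996. Heuristics of instability and stabilization in model selection. Ann. Statist. 24, 2350–2383.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., Sorrell, J., 2023. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In: Proc. STOC.

Bunea, F., Tsybakov, A.B., Wegkamp, M.H., 2007. Aggregation for Gaussian regression. Ann. Statist. 35, 1674–1697.

Chase, Z., Moran, S., Yehudayoff, A., 2023. Stability and replicability in learning. In: Proc. FOCS.

Faletto, G., Bien, J., 2022. Cluster stability selection. arXiv:2201.00494.

Figueiredo, M., Nowak, R., 2016. Ordered weighted L1 regularized regression with strongly correlated covariates: Theoretical aspects. In: Proc. AISTATS, pp. 930–938.

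Hopkins, M., Impagliazzo, R., Kane, D., Liu, S., Ye, C., 2024. Replicability in high dimensional statistics. arXiv:2406.02628.

Hopkins, M., Impagliazzo, R., Ye, C., 2025. Approximate replicability in learning. arXiv:2510.20200.

Impagliazzo, R., Lei, R., Pitassi, T., Sorrell, J., 2022. Reproducibility in learning. In: Proc. STOC.

McSherry, F., Talwar, K., 2007. Mechanism design via differential privacy. In: Proc. FOCS.

Meinshausen, N., Bühlmann, P., 2010. Stability selection. J. R. Stat. Soc. Ser. B 72, 417–473.

Micciancio, D., 2001. The shortest vector in a lattice is hard to approximate to within some constant. SIAM J. Comput. 30, 2008–2035.

Odlyzko, A.M., 1988. On subspaces spanned by random selections of ±1 vectors. J. Combin. Theory Ser. A 47, 124–133.

Sauer, N., 1972. On the density of families of sets. J. Combin. Theory Ser. A 13, 145–147.

Sun, C., 2025. A correlation-robust shrinkage estimator: Oracle inequality and an application on out-of-sample factor selection. Econom. Lett., 112480.

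Xu, H., Caramanis, C., Mannor, S., 2012. Sparse algorithms are not stable: A no-free-lunch theorem. IEEE Trans. Pattern Anal. Mach. Intell. 34, 187–193.

Zhang, X., Bien, J., Taeb, A., 2025. Quantifying uncertainty and stability among highly correlated predictors: A subspace perspective. arXiv:2505.06760.

Zou, H., Hastie, T., 2005. Regularization and variable selection via the elastic net. J. R. Stat. Soc. Ser. B 67, 301–320.
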